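# ADAPTIVE MAX-MIN SLICING: A HALF-DIMENSION THRESHOLD FOR GROMOV-WASSERSTEIN EQUIVALENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The max-min sliced Gromov-Wasserstein distance (MSGW) is the value of a game: one player picks a projection of a measure, and the other imitates it with a second measure. We ask how many orthonormal directions the players must exchange before the value vanishes only on isometric measures in $\mathbb R^d$, $d\ge2$. If all directions are played at once, $d$ are needed for general measures. If the last direction is played in a second round, exactly $\max\{2,\lceil d/2\rceil\}$ are necessary and sufficient for compactly supported measures, and further rounds do not lower this number. With $\lceil d/2\rceil+1$ directions, the two-round value is a metric up to isometry on all measures with finite fourth moments. On the unit ball it is then Hölder equivalent, with dimension-free constants, to the max-sliced Wasserstein distance minimized over orthogonal maps. No genericity assumption is used.

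## 1 INTRODUCTION

A sliced substitute for the Gromov-Wasserstein (GW) distance should vanish exactly on isometric pairs. We call such a distance *faithful*. One approach is to minimize over all orthogonal maps (Vayer et al., 2019), which matches a complete frame of $d$ directions. The paper *Max-Min Sliced Gromov-Wasserstein* (Anonymous, 2026) proposes matching a single direction, chosen by an adversary. Its Theorem 3.2 states that this is faithful, with a proof that treats uniform measures on finitely many points.

The statement does not extend to general measures. In $\mathbb R^3$, the uniform measure on a circle and its projection onto a diameter have the same set of one-dimensional projections, so their MSGW distance is zero.

We determine how much of the frame must be matched. The answer depends on the order of play (Table 1). When a direction is played early, the opponent commits both to that direction and to the gradient of the characteristic function there. An early direction is therefore worth two dimensions.

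| Rounds | Directions $k\le d$ | Faithful for compact support | Faithful for finite fourth moments | Hölder control of GW on the unit ball |
|---|---|---|---|---|
| Any number | $k<\max\{2,\lceil d/2\rceil\}$ | No | No | No |
| One | Any other $k<d$ | – | No | No |
| **Two** | $k=\lceil d/2\rceil$, $d\ge3$ | **Yes** | – | – |
| **Two** | $k\ge\lceil d/2\rceil+1$ | **Yes** | **Yes** | **Yes** |

Table 1: Results of this paper. In the two-round game, the second round has one direction. A dash marks a case not settled here.

**Related work** Gong et al. (2026) match complete frames. They prove that sliced inner product GW has the same zero set as its unsliced version when the characteristic functions are analytic, and give a counterexample otherwise. Tomography from unknown directions has uniqueness theorems for generic objects in dimensions two and three (Goncharov, 1988; Basu & Bresler, 2000; Lamberg, 2008). The law of a uniformly random projection is studied by Panaretos (2009) and Balanov et al. (2026). Delle Rose et al. (2023) distinguish finite point clouds in $\mathbb R^d$ by a test on $(d-1)$-tuples of points.

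Our game is a Euclidean Ehrenfeucht-Fraïssé game. The closest analogue of our threshold is due to Pikhurko et al. (2006): about $n/2$ moves distinguish any two non-isomorphic graphs on $n$ vertices. For a single quadratic form, the role of $d/2$ is visible in the interlacing theorem of Fan & Pall (1957). Our one-round counterexample combines Fourier perturbations, as in Gong et al. (2026), with the parity twist of Cai et al. (1992). Our stability proof adapts the maximal-volume principle (Goreinov & Tyrtyshnikov, 2001).

**Contributions**

- We find the exact number of directions that makes adaptive max-min slicing faithful on compactly supported measures, in every dimension $d\ge2$ (Theorem 3.2).
- For measures with finite fourth moments, we show that two rounds need at most $\lceil d/2\rceil+1$ directions, whereas one round needs $d$ (Theorems 3.3 and 3.4).
- On the unit ball, we prove a dimension-free stability estimate for $k\ge\lceil d/2\rceil+1$ (Theorem 4.1). For $2k<d$, the worst additive loss has order $k^{-1/2}$ (Proposition 4.3).

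These results concern the information carried by slices. We make no claim about running time.

**Notations** Throughout, $d\ge2$ and $1\le k\le d$. Measures are probability measures on $\mathbb R^d$ with finite fourth moments, translated to have mean zero. Measures on a smaller space are first padded with zeros, which does not change GW. The set of $d\times k$ matrices with orthonormal columns is $\mathbb V_k$. For $X\sim\mu$, $x\in\mathbb R^d$ and $U\in\mathbb V_k$, the laws of $\langle x,X\rangle$ and $U^\top X$ are $\mu_x$ and $\mu_U$. We write $\Pi_E$ for orthogonal projection onto $E$ and $W_p$ for the Wasserstein distance. A measure is *moment-determinate* if its moments are all finite and no other measure has the same moments. Compactly supported measures and Gaussians are examples.

## 2 BACKGROUND AND PREVIOUS WORKS

**Gromov-Wasserstein distance** We use the normalization

$$GW(\mu,\nu)^2=\min_\pi\iint\big(|x-x'|^2-|y-y'|^2\big)^2\,d\pi(x,y)\,d\pi(x',y'),$$

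where $\pi$ ranges over couplings (Mémoli, 2011). This distance is continuous in $W_4$. It vanishes exactly when $\nu=Q_\#\mu$ for some $Q\in O(d)$.

**Matching a complete frame** For $U,V\in\mathbb V_k$, let

$$\Delta(U,V)=\max_{t\in\mathbb S^{k-1}}W_1(\mu_{Ut},\nu_{Vt}).$$

This is the max-sliced distance (Deshpande et al., 2019) between $\mu_U$ and $\nu_V$. Our benchmark is

$$D(\mu,\nu)=\min_{Q\in O(d)}\ \max_{\theta\in\mathbb S^{d-1}}W_1(\mu_\theta,\nu_{Q\theta}),$$

which is faithful by the Cramér-Wold theorem.

**Matching one direction** For a continuous function $c$ on a product of compact sets, put

$$\operatorname*{MM}_{a,b}\,c(a,b)=\max\Big\{\max_a\min_b c(a,b),\ \max_b\min_a c(a,b)\Big\}.$$

Up to the normalization of GW, the distance of Anonymous (2026) is $MSGW(\mu,\nu)=\operatorname{MM}_{\theta,\phi}GW(\mu_\theta,\nu_\phi)$ over unit vectors. As observed there, it is a Hausdorff distance.

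## 3 ADAPTIVE MAX-MIN SLICED DISTANCE

**Definition 3.1** (One-round and two-round distances). *Set*

$$M_k(\mu,\nu)=\operatorname*{MM}_{U,V\in\mathbb V_k}\Delta(U,V),\qquad A_k(\mu,\nu)=\operatorname*{MM}_{U,V\in\mathbb V_{k-1}}\ \operatorname*{MM}_{\theta\perp U,\ \phi\perp V}\Delta\big([U\ \theta],[V\ \phi]\big),$$

*where $\theta$ and $\phi$ are unit vectors.*

In each round, the maximizer selects one of the two measures and extends its orthonormal frame. The minimizer extends the other frame by equally many directions. The final payoff is $\Delta$. The same rules define a game for any division of the $k$ directions into rounds.

Both $M_k$ and $A_k$ are pseudometrics, being a Hausdorff distance and an iterated Hausdorff distance. The minimizer can always answer through a fixed orthogonal map, so

$$M_k\le A_k\le D=M_d.$$

For $k=1$, the distance $M_1=A_1$ has the same zero set as MSGW, because the set of projections of a measure is closed under reflection.

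**Theorem 3.2** (Exact threshold).

1. *Let $k\ge\max\{2,\lceil d/2\rceil\}$ and let $\mu$ be moment-determinate. Then, for every $\nu$,*
$$A_k(\mu,\nu)=0\iff GW(\mu,\nu)=0.$$
2. *Let $k<\max\{2,\lceil d/2\rceil\}$. Then there are compactly supported $\mu,\nu$ with $GW(\mu,\nu)>0$ for which the game has value zero, however the $k$ directions are divided into rounds.*

At the cost of at most one more direction, determinacy can be dropped.

**Theorem 3.3** (General measures). *If $k\ge\lceil d/2\rceil+1$, then $A_k$ is a metric up to isometry on all measures with finite fourth moments.*

The second round is essential for this.

**Theorem 3.4** (One round needs a complete frame). *There are measures $\mu,\nu$, with bounded densities and all moments finite, such that $GW(\mu,\nu)>0$ and $M_k(\mu,\nu)=0$ for every $k<d$. For uniformly random $U\in\mathbb V_k$ with $k<d$, the random measures $\mu_U$ and $\nu_U$ even have the same law.*

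*Moreover, for $k<d$, no inequality $GW\le C M_k^{\gamma}$ with $C,\gamma>0$ holds for all measures on the unit ball.*

The positive results rest on a greedy strategy. The maximizer chooses directions so that each one, together with its gradients, adds two dimensions to a subspace $E$. The second round forces the minimizer to preserve all coordinates in $E$. If the construction stalls with $\dim E^\perp\ge2$, the measure is rotationally symmetric on $E^\perp$, and the missing coordinates are irrelevant. The delicate case is $d=2k$, where a circle of ambiguity can remain. We remove it using second derivatives and monodromy.

## 4 STABILITY OF THE ADAPTIVE DISTANCE

The following bounds are uniform over measures on the unit ball, including nearly symmetric ones.

**Theorem 4.1** (Dimension-free stability). *There is an absolute constant $C$ such that, for $k\ge\lceil d/2\rceil+1$ and all $\mu,\nu$ supported in the unit ball,*

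$$A_k\le D\le C\min\big\{d^{2/3}A_k^{1/3},\ A_k^{1/7}\big\}.$$

**Corollary 4.2** (Comparison with GW). *Under the same assumptions, with $C_d$ depending only on $d$,*

$$\sqrt{2/d}\;A_k^2\le GW\le C_d\,A_k^{1/(6d+6)}.$$

**Proposition 4.3** (Loss below the threshold). *For every $k$ and all $\mu,\nu$ supported in the unit ball, $D\le A_k+2/\sqrt k$. If $2k<d$, some such pair has $A_k=0$ and $D\ge\sqrt{2/(\pi(k+1))}$.*

## 5 EXAMPLES

The three constructions below prove all the negative statements.

**Example 5.1** (A sphere and its shadow). Let $2k<d$, and take subspaces $K\subset K'$ of dimensions $k$ and $k+1$. Let $Z$ be uniform on the unit sphere of $K'$, and let $Z_1$ be one of its coordinates in $K'$. Let $\nu$ be the law of $Z$ and $\mu$ the law of $\Pi_KZ$. Then $\mu_x$ and $\nu_y$ are the laws of $|\Pi_Kx|Z_1$ and $|\Pi_{K'}y|Z_1$.

The minimizer keeps the Gram matrix of the $K$-components of the first frame equal to that of the $K'$-components of the second, and does the same for $K^\perp$ and $K'^\perp$. All four spaces have dimension at least $k$. The corresponding partial isometries can therefore be extended, one vector at a time and from either side, for $k$ steps. The answers are orthonormal, and the final payoff is zero.

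For any $Q\in O(d)$, there is a unit vector $\theta\perp K$ with $Q\theta\in K'$. Hence, for a standard Gaussian vector $g$ in $\mathbb R^{k+1}$,

$$D(\mu,\nu)\ge\mathbb E|Z_1|=\frac{\mathbb E|g_1|}{\mathbb E|g|}\ge\sqrt{\frac{2}{\pi(k+1)}}.$$

**Example 5.2** (One direction in the plane). Let $\rho$ be the uniform density on the unit disc. Let $\chi$ be smooth, radial and supported inside the disc, with integral one. For small $\varepsilon>0$, consider the densities

$$\rho+\varepsilon\,\partial_1^3\chi\qquad\text{and}\qquad\rho+\varepsilon\,\partial_1(\partial_1^2+\partial_2^2)\chi .$$

Their projections in direction $\theta$ are $\rho_0+\varepsilon\theta_1^3\chi_0'''$ and $\rho_0+\varepsilon\theta_1\chi_0'''$, where $\rho_0,\chi_0$ are the marginals of $\rho,\chi$. Both $\theta_1^3$ and $\theta_1$ range over $[-1,1]$, so $A_1=0$. The third-moment polynomials are $-6\varepsilon x_1^3$ and $-6\varepsilon x_1|x|^2$, and no orthogonal map relates them.

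Examples 5.1 and 5.2 prove Theorem 3.2(2).

**Example 5.3** (A twisted cycle). Let $\chi$ be smooth and radial, positive for $|\xi|<1/(2\sqrt d)$ and zero elsewhere. For $j=1,\dots,d$, with cyclic coordinate indices, set

$$h_j(\xi)=\xi_j\xi_{j+1}\big(\chi(\xi-je_j)+\chi(\xi+je_j)\big).$$

Each $h_j$ is the Fourier transform of a real, even Schwartz function $\psi_j$ of integral zero. The function $\rho(x)=\sup_{|y|\ge|x|}\sum_j|\psi_j(y)|$ is bounded, radial and rapidly decreasing. Put $\eta_1=-1$ and $\eta_j=1$ for $j>1$. Let $\mu$ and $\nu$ have densities

$$\frac{\rho+\sum_j\psi_j}{\int\rho}\qquad\text{and}\qquad\frac{\rho+\sum_j\eta_j\psi_j}{\int\rho}.$$

For a sign matrix $S=\operatorname{diag}(s_1,\dots,s_d)$, we have $h_j\circ S=s_js_{j+1}h_j$.

*The measures are not isometric.* The $h_j$ are supported in disjoint spherical shells. So $\hat\mu=\hat\nu\circ Q$ would give $h_j=\eta_jh_j\circ Q$ for every $j$. Comparing supports gives $Qe_j=s_je_j$ with $s_j=\pm1$, and then $s_js_{j+1}=\eta_j$ for all $j$. The product of these equations is $1=-1$.

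*Their slices agree.* For each $m$, choose a sign matrix $S_m$ with $s_js_{j+1}=\eta_j$ for all $j\ne m$. For $U\in\mathbb V_{d-1}$ with unit normal $u$, let $m(U)$ be the first index maximizing $|u_m|$. Then $|u_{m(U)}|\ge1/\sqrt d$, so $h_{m(U)}$ vanishes on $u^\perp$. It follows that $\mu_U=\nu_{S_{m(U)}U}$.

Sign matrices do not change $m(U)$. Hence $U\mapsto S_{m(U)}U$ is a measure-preserving bijection of $\mathbb V_{d-1}$. Keeping the first $k$ columns proves the first part of Theorem 3.4.

*No Hölder bound holds.* Condition both measures on the ball of radius $T$. They remain centered, move by $O(T^{-N})$ in $W_1$ for every $N$, and converge in $W_4$. After rescaling to the unit ball, they satisfy $M_k=O(T^{-N})$ for every $N$, while $GW\ge cT^{-2}$ for large $T$ and some $c>0$. This completes the proof of Theorem 3.4.

## 6 CONCLUSION AND FUTURE WORK

For compactly supported measures in dimension $d\ge3$, adaptive max-min slicing becomes faithful at exactly $\lceil d/2\rceil$ directions. One more direction covers all measures with finite fourth moments and gives uniform stability on the unit ball. We do not know whether that extra direction is necessary, or what the best exponents in Theorem 4.1 are. We also leave aside whether a single round with $d/2\le k<d$ can be faithful on compactly supported measures when $d\ge3$. By Theorem 3.4, it cannot be Hölder stable.

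# Supplementary material

Section A contains three lemmas. Section B proves the positive results. All our distances are orthogonally invariant, so we freely replace $\nu$ by an orthogonal image.

## A CONSEQUENCES OF THE SECOND ROUND

**Lemma A.1** (Partners). *Let $A_k(\mu,\nu)\le\varepsilon$, and let $L$ be a subspace of dimension at most $k-1$. After an orthogonal change of $\nu$, there is a relation $x\sim y$ on $\mathbb R^d$ in which every $x$ and every $y$ has a partner. Partners satisfy $|x|=|y|$, $\Pi_Lx=\Pi_Ly$, and*

$$W_1(\mu_{l+tx},\nu_{l+ty})\le\varepsilon|l+tx|\qquad(l\in L,\ t\in\mathbb R).\tag{1}$$

*Proof.* Play a frame $U\in\mathbb V_{k-1}$ whose span contains $L$. Transform $\nu$ so that an optimal answer is $U$ itself. Declare $Uc+s\theta\sim Uc+s\phi$, for all $c$ and $s$, whenever $\Delta([U\ \theta],[U\ \phi])\le\varepsilon$. The second round supplies partners on both sides. Equation (1) follows by homogeneity of $W_1$. □

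For a test function $\varphi$, put $F_\varphi(x)=\int\varphi\,d\mu_x$ and $G_\varphi(y)=\int\varphi\,d\nu_y$. Fix a family of test functions for which these are $C^1$. Define

$$\mathcal N(x)=\operatorname{span}\big(\{x\}\cup\{\nabla F_\varphi(x)\}_\varphi\big),\qquad E(v_1,\dots,v_i)=\mathcal N(v_1)+\dots+\mathcal N(v_i).$$

**Lemma A.2** (Gradients become coordinates). *Let $A_k(\mu,\nu)=0$, $i\le k-1$, $L=\operatorname{span}(v_1,\dots,v_i)$ and $E=E(v_1,\dots,v_i)$. The orthogonal change in Lemma A.1 can be chosen so that $x\sim y$ implies*

$$|x|=|y|,\qquad\Pi_Ex=\Pi_Ey,\qquad F_\varphi(l+tx)=G_\varphi(l+ty)\quad\text{for all }\varphi,\ l\in L,\ t\in\mathbb R.\tag{2}$$

*Proof.* The last identity follows from (1). Differentiating it at $t=0$ gives

$$\langle\nabla F_\varphi(v_s),x\rangle=\langle\nabla G_\varphi(v_s),y\rangle.$$

Let $w$ be a finite linear combination of the $v_s$ and $\nabla F_\varphi(v_s)$. Let $w'$ be the same combination with $G$ in place of $F$. Then $\langle w,x\rangle=\langle w',y\rangle$ for all partners. Taking $x=w$ gives $|w|\le|w'|$, and taking $y=w'$ gives the reverse inequality.

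Thus $w\mapsto w'$ is a well-defined linear isometry on $E$ that fixes $L$. Extend it to $O\in O(d)$, and replace $\nu$ by $(O^\top)_\#\nu$ and $y$ by $O^\top y$. □

Call a subspace $E$ *sufficient* if every $F_\varphi(x)$ depends only on $\Pi_Ex$ and $|x|$. If the space $E$ in Lemma A.2 is sufficient, then $G_\varphi=F_\varphi$ for all $\varphi$. Indeed, $G_\varphi(y)=F_\varphi(x)=F_\varphi(y)$ for partners.

**Lemma A.3** (Two dimensions or a symmetry). *Let $\dim E^\perp\ge2$. If $\Pi_{E^\perp}x\wedge\Pi_{E^\perp}\nabla F_\varphi(x)=0$ for all $x$ and $\varphi$, then $E$ is sufficient. Consequently, either $E$ is sufficient or $\dim(E+\mathcal N(x))\ge\dim E+2$ for some $x$.*

*Proof.* The hypothesis says that $F_\varphi$ has zero tangential derivative on every sphere $\{e+z:z\in E^\perp,\ |z|=\rho\}$ with $e\in E$. These spheres are connected. □

## B PROOFS

Since $A_k\le D$, the implication $GW=0\Rightarrow A_k=0$ always holds. We begin with the simplest converse.

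### B.1 PROOF OF THEOREM 3.3

Suppose $A_k(\mu,\nu)=0$, and use the test functions $\cos$ and $\sin$. Choose $v_1,v_2,\dots$ for as long as each increases $\dim E$ by at least two. The process stops after $i\le d/2$ steps.

If $E=\mathbb R^d$, it is sufficient. If $\dim E^\perp\ge2$, it is sufficient by Lemma A.3. If $\dim E^\perp=1$, then $i\le\lceil d/2\rceil-1$, and one more vector makes $E=\mathbb R^d$.

In each case we use at most $\lceil d/2\rceil\le k-1$ vectors. By Lemma A.2, the characteristic functions agree after an orthogonal change of $\nu$. □

### B.2 PROOF OF THEOREM 3.2(1)

Suppose $A_k(\mu,\nu)=0$, with $k\ge2$ and $2k\ge d$. Every one-dimensional projection of $\nu$ is a projection of $\mu$, so $\nu$ has all moments. Use the test functions $t^j$, and denote the resulting homogeneous polynomials by $F_j$ and $G_j$. By determinacy, it suffices to find $Q\in O(d)$ with $F_j=G_j\circ Q$ for all $j$.

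A finite union of proper algebraic sets has empty interior. This gives the following principle.

**(P)** Suppose every $x$ in a nonempty open set satisfies $F_j(x)=G_j(Q_xx)$ for all $j$, with $Q_x$ in a fixed finite subset of $O(d)$. Then a single $Q$ works for all $x\in\mathbb R^d$.

#### B.2.1 Reduction to $d=2k$

Put $a=k-1\ge1$. Let $r_i$ be the maximal dimension of $E(v_1,\dots,v_i)$, with $r_0=0$. Call $v=(v_1,\dots,v_a)$ *regular* if each initial segment attains this maximum. Regular tuples form a nonempty Zariski open set.

If $E(v)$ is sufficient for some regular $v$, we are done. If $\dim E(v)^\perp\le1$ for some regular $v$, then partners in (2) are equal or differ by the reflection in $E(v)$, and (P) applies. We may therefore assume:

**(H)** For every regular $v$, the space $E(v)$ has codimension at least two and is not sufficient.

Fix a regular $v$. By Lemma A.3, some $\mathcal N(x)$ adds at least two dimensions to $E(v)$, and hence to each subspace of $E(v)$. So $r_{i+1}\ge r_i+2$ for $0\le i\le a$. This gives $d\ge r_k\ge2k\ge d$. Therefore $d=2k$ and $r_i=2i$ for $i\le k$.

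Choose $F=F_{j_0}$ with $x\wedge\nabla F(x)\not\equiv0$. Since $r_1=2$, we have $\mathcal N(x)=\operatorname{span}(x,\nabla F(x))$ wherever these two vectors are independent. Write

$$w_i=\nabla F(v_i),\qquad H_i=\nabla^2F(v_i).$$

Let $\mathcal U$ be the set of tuples for which $v_1,w_1,\dots,v_a,w_a$ are independent. It is nonempty, Zariski open and invariant under permutations. Every $v\in\mathcal U$ is regular, these $2a$ vectors form a basis of $E=E(v)$, and $N=E^\perp$ is a plane.

#### B.2.2 Choosing a Hessian

Write $x=e+z$ with $e\in E$ and $z\in N$. In suitable orthonormal coordinates on $N$, any quadratic form reads

$$q_0(e)+\lambda|z|^2+\alpha(z_1^2-z_2^2)+c_1(e)z_1+c_2(e)z_2,\tag{3}$$

where $\alpha\ge0$ and $c_1,c_2$ are linear forms on $E$.

**Lemma B.1.** *Under (H), there is $v\in\mathcal U$ for which $q(x)=\langle H_1x,x\rangle$ can be written as (3) with either*

- *(I) $\alpha>0$, or*
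- *(II) $\alpha=0$, $c_1\ne0$ and $c_2=0$.*

*Proof.* Suppose (I) never occurs. By permutation symmetry, each $H_i$ compresses to a scalar on $N$, for all $v\in\mathcal U$. Thus

$$H_in=\lambda_in+C_in\qquad(n\in N),$$

where $\lambda_i$ and $C_i=\Pi_EH_i\Pi_N$ depend rationally on $v$. Put $u_i=w_i-\lambda_iv_i$. The vectors $v_i,u_i$ form a basis of $E$.

Let $n(v)\in N(v)$ be a smooth local section, and let a dot denote the derivative along a variation $\dot v$. Differentiating $\langle n,v_i\rangle=\langle n,w_i\rangle=0$ gives

$$\langle\dot n,v_i\rangle=-\langle n,\dot v_i\rangle,\qquad\langle\dot n,u_i\rangle=-\langle C_in,\dot v_i\rangle.\tag{4}$$

By symmetry and rationality, either all $C_i$ are nonzero at some common $v$, or all vanish identically.

*Case 1: all $C_i$ are nonzero at $v$.* Take a smooth local orthonormal frame $n_1,n_2$ of $N$. Put $n=n_1+\mathrm i\,n_2$, and extend the inner product complex-bilinearly. Then $\langle n,n\rangle=\langle H_1n,n\rangle=0$ identically. Differentiating both identities along a variation with $\dot v_1=0$ yields $\langle C_1n,\dot n\rangle=0$.

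Write $C_1n=\sum_i(\beta_iv_i+\gamma_iu_i)$. By (4),

$$\sum_{i\ge2}\langle\beta_in+\gamma_iC_in,\dot v_i\rangle=0\qquad\text{for all }\dot v_2,\dots,\dot v_a.$$

The vectors $n$ and $C_in$ are nonzero and lie in the complexifications of $N$ and $E$, respectively. Hence $\beta_i=\gamma_i=0$ for $i\ge2$, and the range of $C_1$ lies in $\operatorname{span}(v_1,w_1)$.

By Euler's identity, $H_1v_1=(j_0-1)w_1\in E$. So the range of $C_1$ is also orthogonal to $v_1$, and $C_1$ has rank one. Taking its kernel in $N$ as the $z_2$-axis gives (II).

*Case 2: all $C_i$ vanish identically.* We show that $W=\operatorname{span}(u_1,\dots,u_a)$ is locally constant. For constant vector fields $\partial,\partial'$ on $\mathcal U$, equation (4) gives $\langle\partial n,u_i\rangle=\langle\partial'n,u_i\rangle=0$ for every section $n$. Two consequences are

$$\partial u_i\perp N,\qquad\langle\partial n,\partial'u_i\rangle=\langle\partial'n,\partial u_i\rangle.\tag{5}$$

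The first follows by differentiating $\langle n,u_i\rangle=0$, and the second from $\partial\partial'n=\partial'\partial n$.

Fix $v$, and let $\partial$ move only one vector $v_s$. As $N(v)$ is a plane, it contains a unit vector $n_0\perp\dot v_s$. Use the section $n(\cdot)=\Pi_{N(\cdot)}n_0$. Its first derivatives at $v$ lie in $E$, so they are determined by (4). In particular, $\partial n=0$ at $v$, while $\partial'n$ ranges over all of $E\cap W^\perp$ as $\partial'$ varies.

By (5), $\partial u_i$ is orthogonal to $N\oplus(E\cap W^\perp)=W^\perp$. Such fields $\partial$ span all variations, so $W$ is locally constant.

It follows that $\mathcal N(x)\subset\mathbb Rx+W(v)\subset\mathbb Rx+E(v)$ for $x$ near $v_1$. The polynomials $\Pi_{N(v)}x\wedge\Pi_{N(v)}\nabla F_j(x)$ therefore vanish identically. By Lemma A.3, $E(v)$ is sufficient, contradicting (H). □

#### B.2.3 Removing the last circle

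Fix $v$ as in Lemma B.1, and apply Lemma A.2. Put $q'(y)=\langle\nabla^2G_{j_0}(v_1)y,y\rangle$. Differentiating (2) twice at $l=v_1$, $t=0$, shows that $q(x)=q'(y)$ for partners. Hence $q$ and $q'$ have the same range on each circle

$$K(e,\rho)=\{e+z:z\in N,\ |z|=\rho\}.$$

We may still transform $\nu$ by any orthogonal map fixing $E$ pointwise. We first use this freedom to make $q'=q$.

Bring $q'$ to the form (3), with primed coefficients. Taking $\rho=0$ gives $q_0'=q_0$. Taking $e=0$ gives $\lambda'=\lambda$ and $\alpha'=\alpha$. Let $p$ and $p'$ be the sums of the last three terms of (3) for $q$ and $q'$. They too have equal ranges on every circle.

- In case (II), comparing maxima gives $c_1'^2+c_2'^2=c_1^2$. Both $c_i'$ are thus multiples of $c_1$, and a rotation of $N$ makes $p'=p$.
- In case (I), the extreme values of $p$ on $K(se,1)$ are $\alpha+s|c_1(e)|+o(s)$ and $-\alpha-s|c_2(e)|+o(s)$ as $s\downarrow0$. Thus $c_i'=\pm c_i$, and coordinate reflections make $p'=p$.

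Partners now lie on the same circle and have the same value of $p$. In case (II), they differ at most in the sign of $z_2$ whenever $c_1(e)\ne0$. In case (I) with $c_1=c_2=0$, they differ at most in the signs of $z_1$ and $z_2$. Principle (P) settles both situations.

In the remaining case we may assume $c_1\ne0$, after exchanging the coordinates and negating $p$ if necessary. On $K(e,\rho)$,

$$\frac{p}{\alpha\rho^2}=\cos2\vartheta+b_1\cos\vartheta+b_2\sin\vartheta,\qquad b_i=\frac{c_i(e)}{\alpha\rho}.$$

Consider the open set of $(e,\rho)$ on which $b_1>0$ and $|b_1|,|b_2|$ are small. There $p$ has exactly four critical points on the circle. They are nondegenerate and lie near the multiples of $\pi/2$. Comparing $\vartheta$ with $\pi-\vartheta$ shows that the two local maxima have different values. Comparing $\vartheta$ with $-\vartheta$ shows the same for the two minima when $b_2\ne0$.

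*Suppose $c_2=0$.* A value above the lower maximum is attained only at a point and its reflection $z_2\mapsto-z_2$. Principle (P) applies to the open set of points with such values.

*Suppose $c_2\ne0$.* Fix one of these circles with $b_2\ne0$. As a Laurent polynomial in $\zeta=e^{\mathrm i\vartheta}$, the function $p$ is a proper map $\mathbb C\setminus\{0\}\to\mathbb C$ of degree four. It has four simple critical points, with distinct critical values. Its monodromy group is transitive and generated by transpositions, so it is the symmetric group $S_4$.

Over a small real interval around $0$, the four inverse branches give real points $x_1(t),\dots,x_4(t)$ of the circle. For some $s$, we have $x_1(t)\sim x_s(t)$ for uncountably many $t$. The restrictions of $F_j$ and $G_j$ are Laurent polynomials in $\zeta$, so analyticity gives

$$F_j(x_1(t))=G_j(x_s(t))\qquad\text{for all }j\text{ and all }t\text{ in the interval}.$$

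If $s\ne1$, analytic continuation gives $F_j(x_i)=G_j(x_{i'})$ for all $i\ne i'$, because $S_4$ is doubly transitive. Then

$$F_j(x_1)=G_j(x_2)=F_j(x_3)=G_j(x_1).$$

So for every value of $s$, we have $F_j=G_j$ on an arc, and hence on the circle. These circles cover a nonempty open set. Therefore $F_j=G_j$ everywhere, for all $j$. □

### B.3 PROOF OF PROPOSITION 4.3

Let $L$ be spanned by $k-1$ leading eigenvectors of the covariance of $\mu$. The covariance has trace at most one, so its remaining eigenvalues are at most $1/k$. Apply Lemma A.1 with $\varepsilon=A_k$.

For unit partners $x\sim y$, we have $x-y\perp L$. Thus

$$W_1(\mu_y,\nu_y)\le\mathbb E|\langle x-y,X\rangle|+W_1(\mu_x,\nu_y)\le2/\sqrt k+A_k.$$

The lower bound is Example 5.1. □

### B.4 PROOF OF THEOREM 4.1

Let $\varepsilon>0$ satisfy $A_k\le\varepsilon$. We first prove $D\le C(d^2\varepsilon)^{1/3}$. Since $D\le2$, we may assume $d^2\varepsilon\le1$. Set

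$$R=(d^2\varepsilon)^{-1/3}\ge1,\qquad\tau=\sqrt{dR\varepsilon}=\frac1{R\sqrt d}\le1.$$

**Step 1: test functions.** Let $\kappa$ be the probability density proportional to $(\sin(t/4)/t)^4$. Use the test functions $\varphi=\psi*\big(R\kappa(R\,\cdot)\big)$, where $\psi$ is 1-Lipschitz. Each $\varphi$ is 1-Lipschitz and extends to an entire function of exponential type at most $R$. Moreover, $\|\varphi-\psi\|_\infty\le C_0/R$ with $C_0=\int|t|\kappa(t)\,dt$. The support assumption gives $|\nabla F_\varphi|\le1$.

**Step 2: choosing the first round.** If $d$ is even, put $v_0=0$. If $d$ is odd, let $v_0$ be any unit vector. Put $N=v_0^\perp$, $\Pi=\Pi_N$ and $n=\dim N=2m$.

For unit vectors $v_1,\dots,v_m$ and test functions $\varphi_1,\dots,\varphi_m$, let $B:\mathbb R^n\to N$ have the $m$ pairs of columns

$$\Pi v_i,\qquad\Pi\nabla F_{\varphi_i}(v_i).$$

Choose them so that $\det(\tau^2I+BB^\top)$, computed on $N$, is at least half its supremum.

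**Claim.** *Let $x,x'$ be unit vectors with $x-x'\in N$ and $|B^\top(x-x')|\le\delta$. Then every test function satisfies*

$$|F_\varphi(x)-F_\varphi(x')|\le\max\{\delta/\tau,\ 6\pi\sqrt n\,\tau\}.\tag{6}$$

If $|x-x'|\le\delta/\tau$, this follows from the Lipschitz bound. Otherwise, $z=(x-x')/|x-x'|$ satisfies $|B^\top z|<\tau$. Since $B$ is square, there is a unit vector $c$ with $|Bc|<\tau$. Choose $j$ with $c_j^2\ge1/n$.

Let $b$ be column $j$ of $B$. Delete it to obtain $B_1$, and delete the other column of its pair as well to obtain $B_2$. Put $T_s=\tau^2I+B_sB_s^\top$. The minimum-norm formula gives

$$b^\top T_1^{-1}b=\min\{|r|^2/\tau^2+|t|^2:b=r+B_1t\}\le2n-1,$$

where the inequality uses $r=Bc/c_j$ and $t=-(c_l/c_j)_{l\ne j}$. Every column has norm at most one. Two rank-one updates therefore give

$$\det(\tau^2I+BB^\top)\le2n\det T_1\le4n\tau^{-2}\det T_2.$$

Replace the deleted pair by $Z=[\Pi\theta\ \ \Pi\nabla F_\varphi(\theta)]$, for any unit vector $\theta$. Near-maximality yields

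$$\det(Z^\top T_2^{-1}Z)\le\det(I+Z^\top T_2^{-1}Z)\le8n\tau^{-2}.$$

The kernel of $B_2^\top$ in $N$ has dimension at least two, so it contains a unit vector $z'\perp z$. Put $Y=[z\ z']$. Then $\det(Y^\top T_2Y)\le4\tau^4$ and $T_2^{-1}\succeq Y(Y^\top T_2Y)^{-1}Y^\top$. Consequently,

$$|\det(Y^\top Z)|\le\sqrt{32n}\,\tau\le6\sqrt n\,\tau.$$

Up to sign, $\det(Y^\top Z)$ is the derivative of $F_\varphi$ at $\theta$ under rotation of the plane spanned by $z,z'$. Such a rotation, through an angle at most $\pi$, takes $x$ to $x'$. Integrating proves (6).

**Step 3: matching gradients.** The space $L=\operatorname{span}(v_0,\dots,v_m)$ has dimension at most $\lceil d/2\rceil\le k-1$. Apply Lemma A.1 to it. Define $B'$ in the same way as $B$, with $G$ in place of $F$.

For unit partners $x\sim y$, put

$$h(t)=F_{\varphi_i}(v_i+t\Pi x)-G_{\varphi_i}(v_i+t\Pi y).$$

Since $x-\Pi x=y-\Pi y\in L$, equation (1) gives $|h(t)|\le\varepsilon(1+|t|)$. The function $h(t)\sin(Rt)/(Rt)$ has exponential type at most $2R$ and is bounded by $2\varepsilon$ on $\mathbb R$.

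Bernstein's inequality states that $\|f'\|_\infty\le\sigma\|f\|_\infty$ on $\mathbb R$ for entire $f$ of exponential type at most $\sigma$ (Boas, 1954, Chapter 11). It gives $|h'(0)|\le4R\varepsilon$. Hence

$$|B^\top x-B'^\top y|\le\delta_0:=4\sqrt d\,R\varepsilon.\tag{7}$$

Every unit vector of $N$ has a partner in $N$, on either side. Taking suprema of linear forms in (7) gives

$$\big||Bc|-|B'c|\big|\le\delta_0|c|\qquad(c\in\mathbb R^n).\tag{8}$$

**Step 4: alignment.** Take polar decompositions $B=OP$ and $B'=O'P'$, with isometries $O,O':\mathbb R^n\to N$. Let $e,e'$ be unit eigenvectors of $P,P'$, with eigenvalues $\sigma,\sigma'$.

For $c=e\pm e'$, equation (8) bounds both $|Pc|$ and $|P'c|$ by $\sigma+\sigma'+\delta_0$. Polarizing $P'^2-P^2$ and using (8) again gives

$$|\sigma'^2-\sigma^2|\,|\langle e,e'\rangle|\le\sqrt2\,\delta_0(\sigma+\sigma'+\delta_0).$$

It follows that

$$|\langle e',(P'-P)e\rangle|=|\sigma'-\sigma|\,|\langle e,e'\rangle|\le3\delta_0.$$

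Indeed, divide by $\sigma+\sigma'$ if this sum is at least $\delta_0$. Otherwise the bound is immediate. Summing squares over two eigenbases gives $\|P'-P\|\le3n\delta_0$.

Let $Q=O'O^\top$ on $N$, extended by the identity on $N^\perp$. Then $\|B'-QB\|\le3n\delta_0$.

**Step 5: conclusion.** Given a unit vector $x'$, put $y=Qx'$ and choose $x\sim y$. Then $x-x'\in N$, and (7) gives

$$|B^\top(x-x')|\le(3n+1)\delta_0\le16d^{3/2}R\varepsilon=16\tau/R.$$

By (6) and (1),

$$|F_\varphi(x')-G_\varphi(Qx')|\le19/R+\varepsilon\le20/R.$$

Kantorovich duality and Step 1 now give $D\le(20+2C_0)/R$. Letting $\varepsilon\downarrow A_k$ proves $D\le Cd^{2/3}A_k^{1/3}$.

Finally, Proposition 4.3 gives $D\le A_k+3/\sqrt d$. If $A_k\ge d^{-1/2}$, then $D\le4A_k\le8A_k^{1/7}$, since $A_k\le2$. Otherwise $D\le4d^{-1/2}$, and

$$D\le\big(Cd^{2/3}A_k^{1/3}\big)^{3/7}\big(4d^{-1/2}\big)^{4/7}=C'A_k^{1/7}.\qquad\square$$

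### B.5 PROOF OF COROLLARY 4.2

For the upper bound, points in the unit ball satisfy

$$\big(|x-x'|^2-|y-y'|^2\big)^2\le16\big(|x-y|+|x'-y'|\big).$$

Thus $GW^2\le32\min_QW_1(Q_\#\mu,\nu)$. Bonnotte (2013, Chapter 5) proves that measures $\alpha,\beta$ on the unit ball satisfy

$$W_1(\alpha,\beta)\le C_d\big(\mathbb E_\theta W_1(\alpha_\theta,\beta_\theta)\big)^{1/(d+1)},$$

where $\theta$ is uniform on the sphere. Hence $GW\le C_dD^{1/(2d+2)}$, and Theorem 4.1 applies.

The lower bound is a standard Procrustes estimate. Take a GW-optimal coupling $\pi$. Let $S$ and $T$ be the positive operators on $L^2(\pi)$ with kernels $\langle x,x'\rangle$ and $\langle y,y'\rangle$. Compressing the kernel $|x-x'|^2-|y-y'|^2$ to mean-zero functions gives $-2(S-T)$. So $\|S-T\|_{\rm HS}\le GW/2$.

The Powers-Størmer inequality (1970) states that $\|S^{1/2}-T^{1/2}\|_{\rm HS}^2\le\|S-T\|_1$, where $\|\cdot\|_1$ is the trace norm. Since $S-T$ has rank at most $2d$,

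$$\begin{aligned}A_k^2&\le\min_Q\int|Qx-y|^2\,d\pi=\operatorname{tr}S+\operatorname{tr}T-2\|S^{1/2}T^{1/2}\|_1\\&\le\|S^{1/2}-T^{1/2}\|_{\rm HS}^2\le\sqrt{d/2}\;GW.\qquad\square\end{aligned}$$
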